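\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}

\begin{document}
\title{Functorial Embeddings of Network Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bourgain's theorem places the $n$ nodes of any network in an $L_p$ space with
logarithmic distortion. However, it does not relate the configurations assigned
to different networks, and adding an edge or lowering a weight may push two nodes
apart. The Axiom of Transformation of Segarra, Carlsson, M\'emoli and Ribeiro
forbids this behavior. Among their canonical projections, only single linkage has
outputs in $L_p$, and its distortion is $n-1$. In this paper, we prove a version
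of Bourgain's theorem that obeys the axiom. For every $\eps>0$ and every
sufficiently large finite $p$, we assign to each network a subset of $L_p$ so that
the axiom holds exactly and the distortion is $O(n^{\eps})$. We show that a power
of $n$ is unavoidable for every target that does not contain almost isometric
copies of all finite metrics. For Euclidean outputs, the optimal exponent lies
between $1/4$ and $2/3$. Finally, we determine the tradeoff between structure and
fidelity. If the output only has to be within a factor $K$ of a subset of $L_p$,
with $K$ above a universal constant, the optimal distortion is
$n^{\Theta(1/(pK))}$. For mixtures of dendrograms it is $n^{\Theta(1/K)}$. Both
are attained by one explicit family of metrics.
\end{abstract}

\section{Introduction}

A network records dissimilarities between pairs of nodes, whereas most tools of
data analysis expect points in a normed space or leaves of a tree. Two theories
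address the passage from the former to the latter. The theory of metric embeddings
asks that each network be represented faithfully. Its basic results are that
shortest path distances among $n$ nodes can be realized in $L_p$ up to a factor
$O(1+(\log n)/p)$ \cite{Bourgain,LLR,Matousek}, and by a random dendrogram up to
a factor $O(\log n)$ \cite{FRT}. The axiomatic theory asks that different networks
be represented coherently \cite{CM10,CM13,SCMR}. Its central requirement is the
Axiom of Transformation: when nodes are added, edges are inserted, or weights are
lowered, no distance in the representation may grow. In the language of
categories, the representation must be a functor.

It is not evident that the two requirements can coexist. Segarra, Carlsson,
M\'emoli and Ribeiro \cite{SCMR} identify a canonical projection onto $q$-metric
spaces for each $q\in[1,\infty]$, and use $q$ to trade accuracy for structure.
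For finite $q$ the outputs include snowflakes of expanders, which do not embed in
any $L_p$ with bounded distortion. For $q=\infty$ the projection is single
linkage. Its outputs lie in every $L_p$, but it shrinks a path with $n$ nodes by
a factor of $n-1$.

This leaves a gap between $\log n$ and $n$. How faithful can a geometric
representation of networks be if it has to satisfy the Axiom of Transformation?
This is the question that we study.

\subsection{Related work and contributions}

Existing results on functorial embeddings are largely qualitative. Culbertson,
Guralnik and Stiller \cite{CGS} prove that there is no functorial projection onto
cut metrics or tree metrics. Roddenberry, Zhu and Segarra \cite{RZS} prove an
impossibility theorem for node embeddings, and Shiebler \cite{Shiebler} studies
functoriality in manifold learning. Carlsson and M\'emoli \cite{CM13} observe that
a clustering method can respond to density if it is only required to be functorial
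under \emph{injective} maps. The axiom in \cite{SCMR} is stated for injective
maps, and all of our constructions depend on this. On the quantitative side,
Coester and Huang \cite{CH} maintain a random tree embedding of distortion
$O(\log^2 n)$ whose distances only decrease as points arrive. There, the embedding
may depend on the order of arrival and the input distances never change. We know
of no earlier representation in $L_p$ that satisfies the axiom and has distortion
$n^{1-\Omega(1)}$.

After fixing notation in Section~\ref{S:prelim} and the axioms in
Section~\ref{S:axioms}, we show in Section~\ref{S:lower} that the axioms force
polynomial distortion (Theorem~\ref{T:lower}). The proof uses the recursive
replacement of edges familiar from diamond graphs, which Newman and Rabinovich
used for offline and online lower bounds \cite{NR03,NR23}.
Section~\ref{S:exact} contains the main result: the exponent can be made
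arbitrarily small with outputs that are exactly subsets of $L_p$, for a finite $p$
that does not depend on $n$ (Theorem~\ref{T:exact}). The construction starts from
the canonical $q$-metric and a sum over scales in the manner of Assouad
\cite{Assouad}. The new ingredient is a correction that makes the sum monotone in
every input distance. For Euclidean outputs we obtain the exponent $2/3$
(Theorem~\ref{T:euclid}).

In Section~\ref{S:tradeoff} we let the output deviate from the target by a factor
$K$ and determine the optimal exponent up to universal constants
(Theorem~\ref{T:tradeoff}). The upper bounds contain the theorems of
\cite{Bourgain,Matousek,FRT} as an endpoint. They use the random partitions of
\cite{CKR,FRT} and the idea of indexing scales by the cardinality of balls, which
goes back to \cite{Bourgain} and is developed in \cite{KLMN,ABN}. The tradeoff
resembles that of metric Ramsey theory \cite{MN}, where a factor $n^{O(1/K)}$ is
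lost in the number of points. Here every node is kept, and the loss is in the
distances.

\section{Networks, metric spaces and distortion}\label{S:prelim}

A \emph{network} $G=(V,E,W)$ is a finite, connected, undirected graph without
self-loops, with $n\geq2$ nodes and positive edge weights $W$. Its
\emph{canonical $q$-metric} $d^*_q(x,y)$ is the least $q$-norm of the vector of
weights along a path from $x$ to $y$ \cite{SCMR}. We write $d_G=d_1^*$ for the
shortest path metric. A simple path has at most $n-1$ edges, so H\"older's
inequality gives
\begin{equation}\label{E:holder}
 d_q^*\geq (n-1)^{1/q-1}\,d_G .
\end{equation}

The \emph{distortion} of an injective map $F:(X,d)\to(Y,d')$ defined on a finite
metric space is
\[
 \max_{x\neq y}\frac{d'(F(x),F(y))}{d(x,y)}\;\cdot\;
 \max_{x\neq y}\frac{d(x,y)}{d'(F(x),F(y))},
\]
and the first factor is its \emph{expansion}. Throughout, $1\leq p<\infty$. For a
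finite metric space $M=(X,d)$, let $c_p(M)$ be the least distortion of a map from
$M$ into $L_p$. Let $c_T(M)$ be the least $K$ for which there is a random
ultrametric $u$ on $X$, i.e., a random dendrogram, with $u\geq d$ always and
$\mathbb{E}\,u\leq Kd$. Finite ultrametrics embed isometrically in $L_1$, so
$c_1(M)\leq c_T(M)$.

We use the following theorem of Matou\v{s}ek on expanders \cite{Matousek}. There
is a universal $c>0$ and, for every even $N\geq4$, a connected 3-regular graph
$H_N$ on $N$ vertices whose shortest path metric satisfies
\begin{equation}\label{E:expander}
 c_p(H_N)\geq c\,(\ln N)/p\qquad\text{for all }p\geq1 .
\end{equation}
Finally, $B(x,r)$ is the closed ball of radius $r$ about $x$, and we write
$(u)_+=\max(u,0)$ and $[u]_0^h=\min((u)_+,h)$.

\section{Axioms of Value and Transformation}\label{S:axioms}

A \emph{representation} $\cP$ assigns to every network $G=(V,E,W)$ a metric space
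$\cP(G)=(V,\rho)$ on the same nodes. Following \cite{SCMR}, a map $\phi$ from $G$
to $G'=(V',E',W')$ is \emph{dissimilarity-reducing} if it is injective and sends
each edge of $G$ to an edge of $G'$ whose weight is no larger. We call $\cP$
\emph{admissible} if it satisfies the two axioms below.

\medskip\noindent\emph{(A1) Axiom of Value.} If $G$ has two nodes $x,y$, then
$\rho(x,y)=W(x,y)$.

\medskip\noindent\emph{(A2) Axiom of Transformation.} If $\phi$ is
dissimilarity-reducing from $G$ to $G'$, and $\cP(G')=(V',\rho')$, then
$\rho'(\phi(x),\phi(y))\leq\rho(x,y)$ for all $x,y\in V$.

\medskip We measure fidelity by $D_{\cP}(n)$, the supremum over networks with $n$
nodes of the distortion of the identity map from $(V,d_G)$ to $\cP(G)$. As in
\cite{SCMR}, mapping a two-node network onto an edge shows that $\rho\leq W$ on
edges. By the triangle inequality, every admissible representation satisfies
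\begin{equation}\label{E:contract}
 \rho\leq d_G .
\end{equation}
Thus, to show that $D_{\cP}(n)\leq D$ it suffices to show that $\rho\geq d_G/D$.

\begin{remark}[The Axiom of Projection]
In place of (A1), the authors of \cite{SCMR} require that every member of the
target class be left unchanged. This is impossible for subsets of $L_p$, for
essentially the reason found in \cite{CGS}. Given $x,y\in V$ and $0<\eta<1$, a
small perturbation of $(1-\eta/2)\,d_G(x,\cdot)$ maps $G$ injectively into the
real line, increases no distance, and keeps $x$ and $y$ at least
$(1-\eta)d_G(x,y)$ apart. If subsets of the line were left unchanged, then (A2)
and \eqref{E:contract} would force $\rho=d_G$ for all $G$. Axiom (A1) retains the
two-node case of the Axiom of Projection.
\end{remark}

\section{The price of admissibility}\label{S:lower}

We first show that under (A2) any one obstruction to embedding compounds with
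itself.

\begin{theorem}\label{T:lower}
Let $\cP$ be admissible, let $H$ be a connected unweighted graph with $m\geq2$
edges, and let $\gamma>1$. Suppose that every injective map from $H$ into an
output of $\cP$ has distortion at least $\gamma$. Then, for all $n\geq4$,
\[
 D_{\cP}(n)\geq\gamma^{\lfloor\log_m(n-3)\rfloor}.
\]
\end{theorem}

\begin{IEEEproof}
Fix a node set $U\cup\{a,b\}$ with $|U|=n-2$. Let $\Lambda$ be the supremum of
$\rho(x,y)/W(x,y)$ over all complete networks on this set and all pairs of
distinct nodes. By \eqref{E:contract}, $0<\Lambda\leq1$. Given $0<\eta<1$, choose
a complete network $G_0$ and a pair whose ratio is at least $\eta\Lambda$. Axiom
(A2) implies invariance under relabeling, so we may assume that this pair is
$a,b$. Let $\sigma$ be the largest weight in $G_0$.

For a connected unweighted graph $\Gamma$ with vertices in $U$, let $G(\Gamma)$ be
the complete network on $U\cup\{a,b\}$ in which the pair $a,b$ keeps its weight
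from $G_0$, the edges of $\Gamma$ have weight $\sigma$, and all other pairs have
weight $n\sigma$. Its shortest path metric equals $\sigma d_\Gamma$ on the
vertices of $\Gamma$. Denote its output metric by $\rho_\Gamma$. The identity map
from $G(\Gamma)$ to $G_0$ is dissimilarity-reducing. Hence, the pair $a,b$ shows
that $\cP$ has expansion at least $\eta\Lambda$ on every $G(\Gamma)$.

We claim that, whenever $m^j\leq n-3$, there is such a graph $\Gamma_j$ with $m^j$
edges and two distinct vertices $x_j,y_j$ for which
\begin{equation}\label{E:recursion}
 \rho_{\Gamma_j}(x_j,y_j)\leq\Lambda\gamma^{-j}\,\sigma d_{\Gamma_j}(x_j,y_j).
\end{equation}
For $j=0$, take a single edge. Given $\Gamma_j$, form $\Gamma_{j+1}$ by replacing
each edge of $H$ with a separate copy of $\Gamma_j$, attached at $x_j$ and $y_j$.
This graph is connected and has $m^{j+1}$ edges, so it fits in $U$ if
$m^{j+1}\leq n-3$. On the vertices of $H$, its shortest path metric is $\ell d_H$
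with $\ell=d_{\Gamma_j}(x_j,y_j)$.

Each copy is the image of $\Gamma_j$ under a permutation of $U$. Extended by the
identity on $a,b$, this permutation is dissimilarity-reducing from $G(\Gamma_j)$
to $G(\Gamma_{j+1})$. By (A2) and \eqref{E:recursion}, adjacent vertices of $H$
are at output distance at most $\Lambda\gamma^{-j}\sigma\ell$. This number
therefore bounds the expansion of the inclusion of $H$ in
$\cP(G(\Gamma_{j+1}))$. The inclusion has distortion at least $\gamma$, so some
pair $x,y$ of vertices of $H$ has output distance at most
$\Lambda\gamma^{-j-1}\sigma\ell\,d_H(x,y)$. This proves the claim.

Consequently, the distortion on $G(\Gamma_j)$ is at least $\eta\gamma^j$. We
conclude by taking the largest allowed $j$ and letting $\eta\to1$.
\end{IEEEproof}

\begin{corollary}\label{C:lower}
Let $\cP$ be admissible and $n\geq4$.
\begin{enumerate}
\item[i)] Either every finite metric space embeds in outputs of $\cP$ with
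distortion arbitrarily close to $1$, or $D_{\cP}(n)=\Omega(n^{\beta})$ for some
$\beta>0$.
\item[ii)] If all outputs are Euclidean, then $D_{\cP}(n)\geq((n-3)/4)^{1/4}$.
\item[iii)] If all outputs satisfy $c_p\leq K$, then
$D_{\cP}(n)\geq\frac12(n-3)^{c/(pK)}$ for a universal $c>0$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Every finite metric space embeds in an unweighted graph with distortion
arbitrarily close to $1$, by scaling, rounding and subdividing edges. Hence, if
the first alternative in i) fails, it fails for some graph $H$, and
Theorem~\ref{T:lower} applies. For ii), let $H$ be the 4-cycle. The squared
diagonals of a Euclidean quadrilateral add up to at most the sum of its squared
sides, so we may take $\gamma=\sqrt2$ and $m=4$. For iii), \eqref{E:expander}
provides a graph with $c_p(H)\geq2K$ and $\ln m=O(pK)$, and we take $\gamma=2$.
\end{IEEEproof}

In particular, no admissible representation in $L_p$ or by mixtures of
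dendrograms has polylogarithmic distortion. The meaningful question is how small
the exponent can be.

\section{Representations by subsets of $L_p$}\label{S:exact}

\begin{theorem}\label{T:exact}
For every $0<\eps<1/2$ there is $p_0(\eps)$ with the following property. For
every finite $p\geq p_0(\eps)$ there is an admissible representation $\cP$ whose
outputs are isometric to subsets of $L_p$ and which satisfies
\[
 D_{\cP}(n)\leq C(\eps,p)\,n^{2\eps}\qquad\text{for all }n\geq 2.
\]
\end{theorem}

We describe the idea first. For every center $z$ and scale $r$ we use a coordinate
shaped like a tent of radius $r$ about $z$. Such coordinates violate (A2): if $x$
is closer to $z$ than $y$ is, then moving $x$ towards $z$ separates $x$ from $y$.
To offset this, we put a small steep spike on top of every tent, and we lower the
value at $x$ of all spikes as the neighborhood of $x$ becomes more crowded. For
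large $p$, the coordinates that matter for a change of distances at $x$ are those
in which $x$ lies on the spike and $y$ is far away. Lowering these brings $x$ and
$y$ together by more than the tents separate them.

\subsection{Construction}

Fix $\eps$ and set
\begin{equation}\label{E:constants}
 k=\frac5\eps,\qquad A=10+\frac{640k}{\eps},\qquad s=(A-10)p,\qquad
 h=p^{-1/2},\qquad\theta=p^{-1+\eps/8}.
\end{equation}
Until the end of Section~\ref{Ss:monotone}, $p$ is large in terms of $\eps$. The
symbols $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ with $\eps$ fixed. They
are uniform in the metric space, including its size, and in all other variables.

Given a metric space $(V,d)$ with $n$ points and a scale $r>0$, define a wide and
a narrow count of the points near $x$,
\begin{equation}\label{E:counts}
 N_r(x)=\sum_{z\in V}\Big(1+\frac{d(x,z)}{pr}\Big)^{-k},\qquad
 Z_r(x)=\sum_{z\in V}e^{-s\,d(x,z)/r}.
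\end{equation}
For large $p$ we have
\begin{equation}\label{E:kernels}
 e^{-su/2}\leq(1+u/p)^{-k-1}\qquad\text{for all }u\geq0,
\end{equation}
so that $1\leq Z_r\leq N_r\leq n$. Both counts are nondecreasing in $r$, and
$N_r\leq(r/r')^kN_{r'}$ for $r'\leq r$. As functions of $x$, $\ln N_r$ and
$\ln Z_r$ are Lipschitz with constants $k/(pr)$ and $s/r$, respectively.

Coordinates are indexed by $r>0$, $t\in\reals$ and $z\in V$. The parameter $t$
serves as a guess for $\ln N_r$. Define
\begin{align}
 \Phi_{r,t}(x)&=\theta\big(\ln Z_r(x)+\ln N_r(x)-2t\big),\label{E:Phi}\\
 f_{r,t,z}(x)&=\Big(1-\frac{d(x,z)}r\Big)_+
   \Big(1+\Big[\frac h2-\Phi_{r,t}(x)-A\frac{d(x,z)}r\Big]_0^h\Big),\label{E:f}\\
 w_{r,t}(z)&=r^{1-\eps}\exp\big(-\eps\ln N_r(z)-\eps|t-\ln N_r(z)|\big),\label{E:w}\\
 T_d(x,y)&=\int_0^\infty\!\!\int_{\reals}\sum_{z\in V}w_{r,t}(z)^p\,
   \big|f_{r,t,z}(x)-f_{r,t,z}(y)\big|^p\,dt\,\frac{dr}r.\label{E:T}
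\end{align}
The weight $w_{r,t}(z)$ is a nonincreasing function of $N_r(z)$. Since
$\ln N_r\geq0$ and $2\eps k=10$, it also satisfies
\begin{equation}\label{E:wbounds}
 w_{r,t}(z)\leq r^{1-\eps}e^{-\eps|t|},\qquad
 e^{-10}\leq\Big(\frac{w_{r,t}(z)}{w_{r,t}(x)}\Big)^p\leq e^{10}
 \quad\text{if }d(x,z)\leq r.
\end{equation}
For $x\neq y$, put $\delta=d(x,y)$ and $m(r)=\min(1,\delta/r)$. The bracket in
\eqref{E:f} takes values in $[0,h]$ and is Lipschitz in $x$ with constant $L/r$,
where $L=2Ap^{\eps/8}$. Since $Lh^{\eps/2}=o(1)$ and
$\min(h,Lm)\leq h^{\eps/2}(Lm)^{1-\eps/2}$, we get
\begin{equation}\label{E:fdiff}
 |f_{r,t,z}(x)-f_{r,t,z}(y)|\leq(1+h)m(r)+\min(h,Lm(r))
 \leq(1+o(1))\,m(r)^{1-\eps/2}.
\end{equation}
By \eqref{E:wbounds} and \eqref{E:fdiff}, the integral \eqref{E:T} converges. For
any base point $x_0$, the map that sends $x$ to the function
$(r,t,z)\mapsto w_{r,t}(z)(f_{r,t,z}(x)-f_{r,t,z}(x_0))$ realizes $T_d^{1/p}$ as
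the distance in an $L_p$ space.

\subsection{Monotonicity}\label{Ss:monotone}

\begin{proposition}\label{P:monotone}
If $p\geq p_0(\eps)$ and $d_0\leq d_1$ are metrics on the same finite set, then
$T_{d_0}\leq T_{d_1}$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Reduction to one partial derivative.}
Fix $x\neq y$ and consider the metrics $d=(1-\tau)d_0+\tau d_1$ for
$0\leq\tau\leq1$. For each $(r,t)$, the integrand in \eqref{E:T} is Lipschitz in
$\tau$. The $\tau$-derivatives of $f$ and $\ln w$ are bounded by a constant times
$1/r$. By \eqref{E:wbounds} and \eqref{E:fdiff}, the derivative of the integrand
is then bounded by a constant times
$\min(r^{(1-\eps)p-1},r^{-\eps p/2})\,e^{-\eps p|t|}$. These two constants may
depend on $p$, $d_0$ and $d_1$. The bound is integrable, so by Fubini's theorem it
suffices to show that, for each $\tau$, the derivative has a nonnegative integral
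over $(r,t)$. For fixed $\tau$, the corners in \eqref{E:f} and \eqref{E:w} are met
only on a null set of pairs $(r,t)$, which we ignore.

The derivative has three parts, which come from the change in $w(z)$, in $f(x)$
and in $f(y)$. The first is nonnegative, because $N_r(z)$ does not increase with
$\tau$. The other two are symmetric, so we treat $f(x)$. It depends on $d$ only
through the numbers $d_v=d(x,v)$, none of which decreases with $\tau$. Fix
$v\neq x$, write $\Delta_z=f_{r,t,z}(x)-f_{r,t,z}(y)$, and define
\[
 Q(r,t)=\sum_z w_{r,t}(z)^p\,|\Delta_z|^{p-1}\operatorname{sign}(\Delta_z)\,
 \frac{\partial f_{r,t,z}(x)}{\partial d_v},\qquad
 Q(r)=\int_{\reals}Q(r,t)\,dt .
\]
It is enough to prove that
\begin{equation}\label{E:goal}
 \int_0^\infty Q(r)\,\frac{dr}r\geq0 .
\end{equation}
From now on, $N_r$ and $Z_r$ stand for $N_r(x)$ and $Z_r(x)$. We also write
\[
 a(r)=r^{1-\eps}N_r^{-\eps},\qquad
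 \kappa(r)=\frac1r\Big(1+\frac{d_v}{pr}\Big)^{-k-1},
\]
and note that $\kappa(r)\leq(r/r')^k\kappa(r')$ for $r'\leq r$.

\medskip\emph{Step 2: A bound valid at every scale.}
Differentiating \eqref{E:Phi} gives
\begin{equation}\label{E:varphi}
 \varphi(r):=-\frac{\partial\Phi_{r,t}(x)}{\partial d_v}
 =\frac{\theta s\,e^{-sd_v/r}}{rZ_r}+\frac{\theta k\,\kappa(r)}{pN_r}.
\end{equation}
The derivative $\partial f_{r,t,z}(x)/\partial d_v$ is a sum of two terms. The
\emph{indirect} term equals $(1-d_z/r)_+\,\varphi(r)$ if the argument of the
bracket in \eqref{E:f} lies in $(0,h)$, and vanishes otherwise. The \emph{direct}
term is present only if $z=v$ and $d_v<r$, and it lies in $[-(A+2)/r,\,0]$.

We have $|B(x,r)|\leq2N_r$, and \eqref{E:kernels} gives
$\varphi(r)\leq L\kappa(r)/Z_r$. Moreover, $1/r\leq2\kappa(r)$ if $d_v<r$. Hence,
$\sum_z|\partial f_{r,t,z}(x)/\partial d_v|\leq p\,\kappa(r)N_r/Z_r$. Only centers
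$z\in B(x,r)$ contribute, so \eqref{E:wbounds} and \eqref{E:fdiff} yield
\begin{equation}\label{E:crude}
 |Q(r,t)|\leq e^{o(p)}\,e^{-\eps p|t-\ln N_r|}\,
 \big(a(r)\,m(r)^{1-\eps/2}\big)^p\,\frac{\kappa(r)}{m(r)}\,\frac{N_r}{Z_r}.
\end{equation}

\medskip\emph{Step 3: Good scales.}
Let
\[
 \psi(r)=r^{\eps/4}\,a(r)\,m(r)^{1-\eps/2},\qquad\lambda=(1-1/A)^{-\eps/4}>1 .
\]
The function $\psi$ is continuous and tends to $0$ as $r\to0$. Further,
$r^{\eps/4}\psi(r)$ is nonincreasing for $r\geq\delta$. Call $r$ \emph{good} if
$\psi(r')\leq\lambda\psi(r)$ for all $r'\leq r$, and \emph{bad} otherwise. We
claim that every good $r$ satisfies
\begin{equation}\label{E:good}
 m(r)\geq1-1/A,\qquad N_r\leq p^kZ_r .
\end{equation}
The first inequality is trivial if $r\leq\delta$, and follows by taking
$r'=\delta$ otherwise. For the second, take $r'=r/p^4$. Since $m(r')\geq m(r)$ and
$\lambda^{1/\eps}\leq2$, goodness gives $N_{r'}\geq\frac12p^{-4/\eps}N_r$. On the
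other hand, a point at distance more than $r/p^2$ from $x$ contributes to $N_{r'}$
at most $(2/p)^k$ times its contribution to $N_r$. Thus,
$N_{r'}\leq|B(x,r/p^2)|+(2/p)^kN_r$. As $k=5/\eps$, for large $p$ we obtain
\[
 Z_r\geq e^{-s/p^2}|B(x,r/p^2)|\geq\tfrac14e^{-s/p^2}p^{-4/\eps}N_r\geq p^{-k}N_r .
\]

\medskip\emph{Step 4: Good scales contribute positively.}
We show that
\begin{equation}\label{E:gain}
 Q(r)\geq e^{-o(p)}\,\big(a(r)m(r)\big)^p\,\kappa(r)\qquad\text{for every good }r.
\end{equation}
Both sides scale in the same way when $d$ and $r$ are multiplied by a constant.
Hence, we assume that $r=1$ and drop it from the notation. Suppose first that
$|t-\ln N|\leq1$. By \eqref{E:good}, $|\Phi(x)|\leq\theta(k\ln p+2)\leq h/4$, so
$b:=h/2-\Phi(x)$ lies in $[h/4,3h/4]$. Let $S=\{z:d_z<b/A\}$, which contains $x$.
Then
\[
 f_z(x)=(1-d_z)(1+b-Ad_z)\ \text{ for }z\in S,\qquad
 f_z(x)=(1-d_z)_+\ \text{ for }z\notin S,
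\]
and the indirect term is present exactly for $z\in S$. From
$f_x(y)\leq(1-m)(1+h)$ and $1-m\leq1/A\leq1/8$ it follows that
\begin{equation}\label{E:Deltax}
 m+h/8\leq\Delta_x\leq1+h .
\end{equation}

For $z\in S$ we have $d(y,z)\geq\delta-d_z\geq1-2/A$. In this range, $f_z(y)$ is a
Lipschitz function of $d(y,z)$ with constant $(1+h)+A\cdot2/A\leq4$. Therefore,
$|f_z(y)-f_x(y)|\leq4d_z$. Since also $|f_z(x)-f_x(x)+Ad_z|\leq2d_z$, we get
$|\Delta_z-\Delta_x+Ad_z|\leq6d_z$. Using $1-1/A\leq\Delta_x\leq1+h$, this gives
\[
 1-(A+8)d_z\leq\frac{\Delta_z}{\Delta_x}\leq1-\frac{A-6}{1+h}\,d_z .
\]
Recall that $d_z\leq h=o(1)$ and $s=(A-10)p$. Thus, for large $p$, every $z\in S$
satisfies $\Delta_z>0$ and
\begin{equation}\label{E:sandwich}
 e^{-(s+20p)d_z}\leq(\Delta_z/\Delta_x)^{p-1}\leq e^{-sd_z}.
\end{equation}
In particular, all indirect terms contribute positively to $Q(1,t)$.

To bound their sum from below, define $u$ by $e^{-su/2}=p^{-k}/2$. Then
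$u=O((\ln p)/p)$, so $B(x,u)\subset S$. By \eqref{E:kernels} and \eqref{E:good},
the points outside $B(x,u)$ contribute at most $e^{-su/2}N\leq Z/2$ to $Z$. The
choice of $A$ in \eqref{E:constants} now gives
\[
 \sum_{z\in S}e^{-(s+20p)d_z}\geq e^{-20pu}\,\frac Z2
 =(2p^k)^{-40/(A-10)}\,\frac Z2\geq p^{-\eps/16}\,\frac Z4 .
\]
Furthermore, \eqref{E:varphi} and \eqref{E:good} imply that
$Z\varphi\geq p^{\eps/8}e^{-sd_v}+p^{-k-2}\kappa$. Together with
\eqref{E:wbounds} and $1-d_z\geq1/2$, this shows that the indirect terms
contribute at least
\begin{equation}\label{E:indirect}
 \tfrac18e^{-10}\,w(x)^p\,\Delta_x^{p-1}
 \big(p^{\eps/16}e^{-sd_v}+p^{-k-3}\kappa\big).
\end{equation}

The direct term contributes negatively only if $d_v<1$ and $\Delta_v>0$, and then
its contribution has size at most $e^{10}(A+2)\,w(x)^p\Delta_v^{p-1}$. If $v\in S$,
then $\Delta_v^{p-1}\leq\Delta_x^{p-1}e^{-sd_v}$ by \eqref{E:sandwich}. If
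$v\notin S$, then \eqref{E:Deltax} gives
\[
 \Delta_v\leq(1-d_v)_+-(1-d(y,v))_+\leq m\leq(1-h/16)\Delta_x .
\]
Hence, $\Delta_v^{p-1}\leq\Delta_x^{p-1}e^{-\sqrt p/32}$, while $\kappa\geq1/2$
because $d_v<1$. In either case, for large $p$ the direct term cancels at most
half of \eqref{E:indirect}. Since $\Delta_x\geq m$, we conclude that
\[
 Q(1,t)\geq e^{-o(p)}\,e^{-\eps p|t-\ln N|}\,(am)^p\,\kappa
 \qquad\text{if }|t-\ln N|\leq1 .
\]
The integral over these $t$ is at least $e^{-o(p)}(am)^p\kappa$. By
\eqref{E:crude} and \eqref{E:good}, the integral of $|Q(1,t)|$ over the remaining
$t$ is at most $e^{o(p)}(e^{-\eps}2^{\eps/2})^p(am)^p\kappa$, which is
exponentially smaller. This proves \eqref{E:gain}.

\medskip\emph{Step 5: Bad scales are paid for by good ones.}
Let $r$ be bad, and let $\bar r$ maximize $\psi$ on $(0,r]$. Then
$\psi(\bar r)>\lambda\psi(r)$. Also, $\bar r\leq\delta$, because $\psi$ is strictly
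decreasing beyond $\delta$. Every $r'\in[e^{-1/p}\bar r,\bar r]$ satisfies
$m(r')=1$ and $\psi(r')\geq e^{-1/p}\psi(\bar r)$. Hence, $r'$ is good and
\[
 \big(a(r)\,m(r)^{1-\eps/2}\big)^p\leq e\,\lambda^{-p}(r'/r)^{\eps p/4}a(r')^p .
\]
The remaining factors in \eqref{E:crude} obey
\[
 \frac1{m(r)}\leq\frac r{r'},\qquad
 \kappa(r)\leq\Big(\frac r{r'}\Big)^k\kappa(r'),\qquad
 \frac{N_r}{Z_r}\leq\Big(\frac r{r'}\Big)^k\frac{N_{r'}}{Z_{r'}}
 \leq\Big(\frac r{r'}\Big)^kp^k .
\]
We integrate \eqref{E:crude} over $t$, use $\eps p/4\geq2k+2$, and apply
\eqref{E:gain} at $r'$. This gives
$|Q(r)|\leq e^{o(p)}\lambda^{-p}(r'/r)\,Q(r')$. The interval of allowed $r'$ has
measure $1/p$ with respect to $dr'/r'$, and $Q$ is positive at all good scales.
Averaging over $r'$, we obtain
\[
 |Q(r)|\leq e^{o(p)}\lambda^{-p}
 \int_{r'\leq r,\ r'\text{ good}}\frac{r'}r\,Q(r')\,\frac{dr'}{r'} .
\]
Since $\int_{r'}^\infty(r'/r)\,dr/r=1$, integration over the bad scales yields
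\[
 \int_{r\text{ bad}}|Q(r)|\,\frac{dr}r\leq
 e^{o(p)}\lambda^{-p}\int_{r\text{ good}}Q(r)\,\frac{dr}r .
\]
The constant $\lambda>1$ depends only on $\eps$, so the prefactor is less than $1$
for large $p$. This proves \eqref{E:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:exact}]
We first extend Proposition~\ref{P:monotone} to the addition of points. Let
$V\subset V'$ carry metrics $d$ and $d'$, respectively, with $d'\leq d$ on $V$.
For large $R$, extend $d$ to a metric $d^R\geq d'$ on $V'$ by giving distance $R$
to every new pair. Then $T_{d'}\leq T_{d^R}$. Fix $x,y\in V$ and $(r,t)$. As
$R\to\infty$, the contribution of the new points to the counts \eqref{E:counts} on
$V$ tends to $0$, and the tents centered at new points vanish on $V$. The bounds
\eqref{E:wbounds} and \eqref{E:fdiff} do not depend on $R$, so dominated
convergence gives $T_{d^R}(x,y)\to T_d(x,y)$. Hence, $T_{d'}\leq T_d$ on $V$.

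Multiplying $d$ by $\sigma>0$ multiplies $T_d$ by $\sigma^{(1-\eps)p}$. Thus, on a
space with two points, $T_d=c_0\,d^{(1-\eps)p}$ for a constant $c_0=c_0(\eps,p)$.
On any space, if $r\leq\delta=d(x,y)$ then $f_{r,t,x}(x)\geq1$ and
$f_{r,t,x}(y)=0$. Keeping only these terms of \eqref{E:T}, we find
\begin{equation}\label{E:Tlower}
 T_d(x,y)\geq\frac{2}{\eps(1-\eps)p^2}\,\big(\delta^{1-\eps}n^{-\eps}\big)^p .
\end{equation}
In particular, $c_0>0$.

Given a network $G$, put $q=1/(1-\eps)$ and let $d=(d_q^*)^q$, which is the
shortest path metric for the weights $W^q$. Define $\cP(G)=(V,\rho)$ with
$\rho=(T_d/c_0)^{1/p}$. This space is isometric to a subset of $L_p$, and (A1)
holds by the choice of $c_0$ and $q$. A dissimilarity-reducing map is injective
and does not increase $d$, so (A2) follows from the first paragraph. Finally,
$d^{1-\eps}=d_q^*$, so \eqref{E:Tlower} and \eqref{E:holder} give
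$\rho\geq d_G/(C(\eps,p)\,n^{2\eps})$.
\end{IEEEproof}

By Corollary~\ref{C:lower} and Theorem~\ref{T:exact}, the optimal exponent for
subsets of $L_p$ is positive for every finite $p$ and tends to zero as
$p\to\infty$. In particular, $p$ must be allowed to depend on $\eps$.

\subsection{Euclidean spaces}

For $p=2$ the exponent is at least $1/4$, but single linkage can still be improved
by a power of $n$. We regard an edge of weight $W$ as a resistor of resistance
$W^3$. The effective resistance is given by the Dirichlet principle,
\begin{equation}\label{E:resistance}
 R(x,y)=\max_{g\text{ nonconstant}}\frac{(g(x)-g(y))^2}{\mathcal{E}(g)},\qquad
 \mathcal{E}(g)=\sum_{\{u,v\}\in E}\frac{(g(u)-g(v))^2}{W(u,v)^3}.
\end{equation}
Its monotonicity and the fact that $R^{1/2}$ is Euclidean are classical. The
content of the next result is the distortion bound.

\begin{theorem}\label{T:euclid}
The representation $\cP(G)=(V,R^{1/3})$ is admissible, has Euclidean outputs, and
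satisfies $D_{\cP}(n)\leq(16n^2\ln n)^{1/3}$.
\end{theorem}

\begin{IEEEproof}
By \eqref{E:resistance}, $R(x,y)^{1/2}$ is the norm of the functional
$g\mapsto g(x)-g(y)$ on a Hilbert space, so $R^{1/2}$ is a Euclidean metric. A
power in $(0,1)$ of a Euclidean metric is Euclidean \cite{Schoenberg}, hence so is
$R^{1/3}$. Axiom (A1) is immediate. Axiom (A2) holds because
$\mathcal{E}_G(g\circ\phi)\leq\mathcal{E}_{G'}(g)$ whenever $\phi$ is
dissimilarity-reducing.

Fix $x\neq y$, and let $\ell=d_G(x,y)$ and $\xi=\ell/(4n)$. Order the nodes as
$v_1=x,v_2,\dots,v_n$ so that $a_i=\min(d_G(x,v_i),\ell)$ is nondecreasing. Call an
index interval $[i,j]$ with $i<j$ \emph{crowded} if $a_j-a_i<\xi(j-i)$. Call the
gap between two consecutive indices \emph{free} if it lies in no crowded interval.
A minimal family of crowded intervals covering the other gaps covers no gap more
than twice. Hence, the gaps that are not free have total length at most
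$2\xi(n-1)\leq\ell/2$.

Let $g(v_j)$ be the sum of $a_{i+1}-a_i$ over the free gaps with $i<j$. Then
$g(y)-g(x)\geq\ell/2$. Suppose that an edge of weight $W$ joins $v_i$ and $v_j$,
with $i<j$ and $g(v_i)\neq g(v_j)$. Then $[i,j]$ is not crowded, so
$W\geq a_j-a_i\geq\xi(j-i)$. Also, $g(v_j)-g(v_i)\leq W$. The edge therefore
contributes at most $1/(\xi(j-i))$ to $\mathcal{E}(g)$, and
\[
 \mathcal{E}(g)\leq\frac1\xi\sum_{l=1}^{n-1}\frac{n-l}l\leq\frac{n\ln n}\xi .
\]
Substituting into \eqref{E:resistance} gives $R(x,y)\geq\ell^3/(16n^2\ln n)$.
\end{IEEEproof}

\section{The tradeoff between structure and distortion}\label{S:tradeoff}

For approximation algorithms, it is enough that the output be within a factor $K$
of a structured space. We now keep both axioms exact and find the optimal exponent
as a function of $K$. In this section $d=d_G$, balls are taken with respect to
$d$, and $0<\eps\leq1$.

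For $x\neq y$ and $t\geq d(x,y)$, let
$S_t(x,y)=\{z\in V:d(x,z)+d(z,y)\leq t\}$. These are the nodes that can be visited
on a trip of length at most $t$ from $x$ to $y$. Define the \emph{detour
representation} $\cP_\eps(G)=(V,\rho_\eps)$ by $\rho_\eps(x,x)=0$ and
\begin{equation}\label{E:detour}
 \rho_\eps(x,y)=\min_{t\geq d(x,y)}\ \frac t{(|S_t(x,y)|-1)^\eps}.
\end{equation}
Thus, two nodes are close if a short trip between them can pass through any of
many nodes. Sorting the values $d(x,z)+d(z,y)$ for each pair computes $\rho_\eps$
in $O(n^3\log n)$ operations.

\begin{proposition}\label{P:detour}
The function $\rho_\eps$ is a metric, $\cP_\eps$ is admissible, and
$D_{\cP_\eps}(n)\leq(n-1)^\eps$. Moreover,
\begin{equation}\label{E:ball}
 \rho_\eps(y,y')\leq\frac{8r}{|B(x,r)|^\eps}\qquad\text{for all }y,y'\in B(x,r).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $t$ and $t'$ attain the minimum in \eqref{E:detour} for the pairs $x,y$ and
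$y,z$. The set $S_{t+t'}(x,z)$ contains both $S_t(x,y)$ and $S_{t'}(y,z)$, which
gives the triangle inequality. Since $2\leq|S_t(x,y)|\leq n$, we have
$d/(n-1)^\eps\leq\rho_\eps\leq d$, which gives (A1) and the distortion bound. A
dissimilarity-reducing map $\phi$ sends $S_t(x,y)$ injectively into
$S_t(\phi(x),\phi(y))$, which gives (A2). Finally, \eqref{E:ball} follows from
$B(x,r)\subset S_{4r}(y,y')$ and $|S_{4r}|-1\geq|S_{4r}|/2$.
\end{IEEEproof}

We next show that the structure of $\rho_\eps$ is controlled by $\eps$ alone,
regardless of the size of the network.

\subsection{Normed spaces}

\begin{proposition}\label{P:lp}
Every network $G$ satisfies
$c_p(\cP_\eps(G))\leq C_0\max\big(1,\frac1{\eps p}\big)$, where $C_0=14000$.
\end{proposition}

\begin{IEEEproof}
Put $b=2^{\min(p,1/\eps)}$, $\mu=b^\eps$ and $\eta=\mu-1$. Then $b^{1/p}\leq2$ and
$(\ln2)\min(\eps p,1)\leq\eta\leq1$. Let $I=\lfloor\log_bn\rfloor$. For
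$0\leq i\leq I$, let $r_i(x)$ be the least $r$ with $|B(x,r)|\geq b^i$, and set
\[
 g_i(x)=\min_{i\leq l\leq I}\mu^{-l}r_l(x),\qquad g_{I+1}(x)=\infty .
\]
Then $0=g_0\leq g_1\leq\dots\leq g_{I+1}$. Each $r_l$ is 1-Lipschitz, so $g_i$ is
$\mu^{-i}$-Lipschitz. For $0\leq i\leq I$ and $z\in V$, consider the possibly empty
open interval
\[
 J_{i,z}(x)=\big(\max\{\mu^{-i}d(x,z),\,g_i(x)\},\ \mu\,g_{i+1}(x)\big).
\]
Its finite endpoints are $\mu^{-i}$-Lipschitz in $x$. For given $i$ and $x$, it is
nonempty for at most $b^{i+1}$ nodes $z$. Indeed, for $i<I$ this requires
$d(x,z)<r_{i+1}(x)$, and for $i=I$ we have $n<b^{I+1}$.

For each integer power $\tau$ of $2$, let $Y_\tau(x)$ be the vector whose
coordinate $(i,z)$ is $b^{-i/p}$ times the length of $J_{i,z}(x)\cap[\tau,2\tau]$.
We claim that
\begin{equation}\label{E:norm}
 \|Y_\tau(x)\|_p\geq\nu_\tau:=\eta^{1-1/p}\,\tau/2 .
\end{equation}
Let $\ell_i$ be the length of $[g_i(x),g_{i+1}(x))\cap[\tau,3\tau/2]$, so that
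$\sum_i\ell_i=\tau/2$. If $\ell_i>0$, then $g_i(x)<g_{i+1}(x)$, and hence
$g_i(x)=\mu^{-i}r_i(x)$. Thus, $J_{i,z}(x)=(g_i(x),\mu g_{i+1}(x))$ for at least
$b^i$ nodes $z$. This interval contains $(\alpha,\alpha+\eta\tau)$, where
$\alpha=\max(g_i(x),\tau)<3\tau/2$. It therefore meets $[\tau,2\tau]$ in length at
least $\max(\ell_i,\eta\tau/2)$. It follows that
$\|Y_\tau(x)\|_p^p\geq\sum_i\ell_i(\eta\tau/2)^{p-1}$, which is \eqref{E:norm}.

Let $F_\tau(x)=\nu_\tau Y_\tau(x)/\|Y_\tau(x)\|_p$. By \eqref{E:norm},
\begin{equation}\label{E:radial}
 \|F_\tau(x)-F_\tau(y)\|_p\leq\min\big(\tau,\ 2\|Y_\tau(x)-Y_\tau(y)\|_p\big).
\end{equation}
Fix a node $x_0$ and let $F(x)$ be the concatenation of the vectors
$F_\tau(x)-F_\tau(x_0)$ over all $\tau$. Take $x\neq y$, write
$\rho=\rho_\eps(x,y)$, and let $t$ attain the minimum in \eqref{E:detour}.

For the upper bound, let $j=\lfloor\log_b|S_t(x,y)|\rfloor$. Then
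$\mu^{-j}d(x,y)\leq\mu^{-j}t\leq2\rho$. Since
$S_t(x,y)\subset B(x,t)\cap B(y,t)$, both $g_j(x)$ and $g_j(y)$ are at most
$2\rho$. Hence, for $\tau\geq4\rho$, the coordinates with $i<j$ vanish at $x$ and
at $y$. For any $(i,z)$, the symmetric difference of $J_{i,z}(x)$ and $J_{i,z}(y)$
has measure at most $2\mu^{-i}d(x,y)$. The intervals $[\tau,2\tau]$ have disjoint
interiors, and for each $i$ at most $2b^{i+1}$ nodes $z$ contribute. Therefore,
\[
 \sum_{\tau\geq4\rho}\|Y_\tau(x)-Y_\tau(y)\|_p^p
 \leq2b\sum_{i\geq j}\big(2\mu^{-i}d(x,y)\big)^p
 \leq\frac{4b}\eta(4\rho)^p\leq\frac{(32\rho)^p}\eta .
\]
The values $\tau<4\rho$ add up to at most $8\rho$. By \eqref{E:radial}, we obtain
$\|F(x)-F(y)\|_p\leq72\,\eta^{-1/p}\rho$.

For the lower bound, choose $\tau$ with $\rho/64\leq\tau<\rho/32$. Suppose that a
coordinate $(i,z)$ is positive in both $Y_\tau(x)$ and $Y_\tau(y)$. Then
$d(x,y)<4\tau\mu^i$ and $g_i(x)<2\tau$, so $r_l(x)<2\tau\mu^l$ for some $l\geq i$.
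The ball $B(x,4\tau\mu^l)$ then contains $y$ and at least $b^l$ nodes. By
\eqref{E:ball}, $\rho\leq32\tau$, which is a contradiction. Hence, $F_\tau(x)$ and
$F_\tau(y)$ have disjoint supports, and
$\|F(x)-F(y)\|_p\geq\nu_\tau\geq\eta^{1-1/p}\rho/128$. The distortion of $F$ is
thus at most $72\cdot128/\eta$, and the result follows.
\end{IEEEproof}

\subsection{Mixtures of dendrograms}

\begin{proposition}\label{P:tree}
Every network $G$ satisfies $c_T(\cP_\eps(G))\leq160/\eps$.
\end{proposition}

\begin{IEEEproof}
We build the random hierarchy of \cite{CKR,FRT} from $d$ and measure its clusters
with $\rho_\eps$. Order $V$ uniformly at random and, independently, choose $\beta$
uniformly in $[0,1)$. For each integer $j$, let $R_j=2^{j+\beta}$ and let $z_j(x)$
be the first node of $B(x,R_j)$. At level $j$, put two nodes in the same cluster
if $z_i$ agrees on them for all $i\geq j$. These partitions are nested, and they
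range from singletons to all of $V$. Let $u(x,y)$ be the $\rho_\eps$-diameter of
the smallest cluster containing $x$ and $y$. Then $u$ is an ultrametric and
$u\geq\rho_\eps$.

Fix $x\neq y$ and write $\delta=d(x,y)$, $\rho=\rho_\eps(x,y)$ and
$M(r)=|B(x,r)|$. If $t$ attains the minimum in \eqref{E:detour}, then $t\geq\delta$
and $tM(t)^{-\eps}\leq\rho$. Let $j$ be the largest index with
$z_j(x)\neq z_j(y)$. The cluster of $x$ at level $j+1$ contains $y$ and lies in
$B(x,4R_j)$. If $R_j\leq2t$, then \eqref{E:ball} with radius $8t$ gives
$u(x,y)\leq64\rho$. Otherwise, \eqref{E:ball} with radius $4R_j$ gives
$u(x,y)\leq32R_jM(R_j+\delta)^{-\eps}$.

Consider any level whose radius is $R>2t$. If the first node of $B(x,R+\delta)$
lies in $B(x,R-\delta)$, then both $x$ and $y$ select it. Hence, they select
different nodes with probability at most $1-M(R-\delta)/M(R+\delta)$. Summing over
levels and averaging over $\beta$, we get
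\[
 \mathbb{E}\,u(x,y)\leq64\rho+\frac{32}{\ln2}\int_{2t}^\infty
 \frac{M(R+\delta)-M(R-\delta)}{M(R+\delta)^{1+\eps}}\,dR .
\]
For $0<\alpha\leq\alpha'$ we have
$(\alpha'-\alpha)/\alpha'^{\,1+\eps}\leq(\alpha^{-\eps}-\alpha'^{\,-\eps})/\eps$.
The integral is therefore at most
\[
 \frac1\eps\int_{2t}^\infty\big(M(R-\delta)^{-\eps}-M(R+\delta)^{-\eps}\big)\,dR
 \leq\frac1\eps\int_{2t-\delta}^{2t+\delta}M(R)^{-\eps}\,dR
 \leq\frac{2\delta}{\eps M(t)^\eps}\leq\frac{2\rho}\eps .
\]
Thus, $\mathbb{E}\,u(x,y)\leq(64+93/\eps)\rho\leq160\rho/\eps$.
\end{IEEEproof}

\subsection{Optimality}

Let $D_p(n,K)$ be the infimum of $D_{\cP}(n)$ over the admissible representations
whose outputs all satisfy $c_p\leq K$. Define $D_T(n,K)$ in the same way, with
$c_T$ in place of $c_p$.

\begin{theorem}\label{T:tradeoff}
There is a universal $c>0$ such that, for all $n\geq4$, $1\leq p<\infty$ and
$K\geq C_0$,
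\[
 \tfrac12(n-3)^{c/(pK)}\leq D_p(n,K)\leq n^{C_0/(pK)},\qquad
 \tfrac12(n-3)^{c/K}\leq D_T(n,K)\leq n^{160/K}.
\]
\end{theorem}

\begin{IEEEproof}
The lower bounds follow from Corollary~\ref{C:lower}-iii) and $c_1\leq c_T$. For
the upper bounds, combine Proposition~\ref{P:detour} with Proposition~\ref{P:lp}
for $\eps=C_0/(pK)$, and with Proposition~\ref{P:tree} for $\eps=160/K$.
\end{IEEEproof}

Hence, one family of representations has the optimal exponent, up to universal
constants, for every $L_p$ space and for mixtures of dendrograms. For
$\eps=1/\log_2n$, the detour metric is within a factor $2$ of $d_G$, and
Propositions~\ref{P:lp} and~\ref{P:tree} reduce to the theorems of
\cite{Bourgain,Matousek,FRT}. Conversely, Theorem~\ref{T:tradeoff} shows that
polylogarithmic distortion requires $K=\Omega(\log n/\log\log n)$ for fixed $p$,
which is almost no more structure than an arbitrary metric has.

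\section{Conclusion}

We studied how faithfully networks can be represented geometrically under the
Axiom of Transformation. The axiom turns the logarithm in Bourgain's theorem into
a power of $n$, and we showed that this power can be made arbitrarily small with
outputs that are exactly subsets of $L_p$. When the output may deviate from the
target by a factor $K$, we determined the exponent up to universal constants and
attained it with the detour metrics. Two questions about exact outputs remain
open. The first is the Euclidean exponent, which we located in $[1/4,2/3]$. The
second is the rate at which the exponent for $L_p$ tends to zero, which we showed
cannot be faster than a constant multiple of $1/p$.

\begin{thebibliography}{99}

\bibitem{SCMR} S.~Segarra, G.~Carlsson, F.~M\'emoli, and A.~Ribeiro, ``Metric
representations of network data,'' arXiv:1911.00164, 2019.

\bibitem{Bourgain} J.~Bourgain, ``On Lipschitz embedding of finite metric spaces
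in Hilbert space,'' \emph{Israel J. Math.}, vol.~52, 1985.

\bibitem{LLR} N.~Linial, E.~London, and Y.~Rabinovich, ``The geometry of graphs
and some of its algorithmic applications,'' \emph{Combinatorica}, vol.~15, 1995.

\bibitem{Matousek} J.~Matou\v{s}ek, ``On embedding expanders into $\ell_p$
spaces,'' \emph{Israel J. Math.}, vol.~102, 1997.

\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar, ``A tight bound on
approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.},
vol.~69, 2004.

\bibitem{CM10} G.~Carlsson and F.~M\'emoli, ``Characterization, stability and
convergence of hierarchical clustering methods,'' \emph{J. Mach. Learn. Res.},
vol.~11, 2010.

\bibitem{CM13} G.~Carlsson and F.~M\'emoli, ``Classifying clustering schemes,''
\emph{Found. Comput. Math.}, vol.~13, 2013.

\bibitem{CGS} J.~Culbertson, D.~P. Guralnik, and P.~F. Stiller, ``Functorial
hierarchical clustering with overlaps,'' arXiv:1609.02513.

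\bibitem{RZS} T.~M. Roddenberry, Y.~Zhu, and S.~Segarra, ``An impossibility
theorem for node embedding,'' arXiv preprint, 2021.

\bibitem{Shiebler} D.~Shiebler, ``Functorial manifold learning,''
arXiv:2011.07435, 2020.

\bibitem{CH} C.~Coester and Y.~Huang, ``Online monotone metric embeddings,''
arXiv:2604.27059, 2026.

\bibitem{NR03} I.~Newman and Y.~Rabinovich, ``A lower bound on the distortion of
embedding planar metrics into Euclidean space,'' \emph{Discrete Comput. Geom.},
vol.~29, 2003.

\bibitem{NR23} I.~Newman and Y.~Rabinovich, ``Online embedding of metrics,''
arXiv:2303.15945, 2023.

\bibitem{Assouad} P.~Assouad, ``Plongements lipschitziens dans $\reals^n$,''
\emph{Bull. Soc. Math. France}, vol.~111, 1983.

\bibitem{CKR} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani, ``Approximation
algorithms for the 0-extension problem,'' \emph{SIAM J. Comput.}, vol.~34, 2005.

\bibitem{KLMN} R.~Krauthgamer, J.~R. Lee, M.~Mendel, and A.~Naor, ``Measured
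descent: A new embedding method for finite metrics,'' \emph{Geom. Funct. Anal.},
vol.~15, 2005.

\bibitem{ABN} I.~Abraham, Y.~Bartal, and O.~Neiman, ``Local embeddings of metric
spaces,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2007.

\bibitem{MN} M.~Mendel and A.~Naor, ``Ramsey partitions and proximity data
structures,'' \emph{J. Eur. Math. Soc.}, vol.~9, 2007.

\bibitem{Schoenberg} I.~J. Schoenberg, ``Metric spaces and positive definite
functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.

\end{thebibliography}
\end{document}
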